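# Sequential Inference at a Sampling Cost Linear in Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential planners reuse particles because posterior draws are expensive. We determine how much reuse can save when estimating bounded posterior expectations. The model is static and well specified, draws are exact, and posterior densities are known up to normalization. Let $I$ be the mutual information gathered over $T$ stages by a policy that may adapt to the data but does not consult the particles. With one draw per stage, an unbiased reweighting has expected variances that **sum** to at most $4(I+\log T)+1/4$. For every atomless prior, its total worst-case variance is within a factor 16 of that of any unbiased estimator using the same draws. With $n$ draws in total, the stage-averaged squared error is $O((1+I)/n)$ for every horizon, and this rate is minimax. Schemes that discard their particles at each refresh can have error of order $n^{-2/3}$ when $I=O(\log n)$. When the particles also choose the actions and a bound $\bar I\le T-1$ on the information is known, $\tilde O(\sqrt{T(1+\bar I)}/\epsilon^2)$ draws give average one-step regret $\epsilon$. This covers bounded expected rewards and, under a $\chi^2$ bound on the likelihoods, mutual information rewards.

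## 1. Introduction

A sequential experiment produces a new posterior at every stage, and each decision requires expectations under it. These are usually estimated from Monte Carlo draws, which are costly. Sampling afresh at each of $T$ stages takes about $T/\epsilon^2$ draws for accuracy $\epsilon$. Reweighting one initial sample takes a number of draws exponential in the information gained (Chatterjee & Diaconis, 2018). Practical methods lie between these extremes.

The standard compromise is to reweight until the weights degenerate and then refresh (Gilks & Berzuini, 2001; Chopin, 2002). Zheng, Pacheco and Fisher (2018) combine it with robust estimates of mutual information (MI), aiming to reuse particles as fully as possible. Their deviation bounds require fresh samples, and their evidence for reuse is empirical. Other algorithms retain more of the sampling history (Lau & Gandy, 2013; Karamanis & Seljak, 2024). For log-concave models, Lee et al. (2019) reduce the cost of each draw. We know of no earlier characterization, for general models, of how many draws are needed.

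We show that the minimax number is of order $(1+I)/\epsilon^2$, where $I$ is the MI between the latent variable and all the data and errors are averaged over stages. The upper bound needs no assumption on dimension, smoothness or weight moments.

The main obstacle is normalization. Pooling draws from many distributions is straightforward when their normalizing constants are known (Veach & Guibas, 1995). Otherwise the constants can be estimated (Vardi, 1985; Shirts & Chodera, 2008), but the classical theory takes many draws from each of a fixed set of overlapping distributions. We have one draw per distribution and no guarantee of overlap. Our central inequality shows that, summed along any sequence of distributions, not knowing the constants costs only a universal factor.

The weights we use are those of infinite swapping (Plattner et al., 2011; Dupuis et al., 2018), written with permanents by Roet et al. (2022). Our contribution is their analysis. The closest bound we know is Theorem 1.6 of Han and Niles-Weed (2024), on changing one component of a randomly permuted sample. It holds for each component, but requires finite pairwise $\chi^2$ divergences and has a constant exponential in the $\chi^2$ capacity. Ours is cumulative, assumes nothing about the distributions, and is tight up to a constant for each atomless sequence.

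We then treat planners whose actions depend on the particles, and apply the bounds to the two models studied by Zheng et al. All proofs are in the appendix.

## 2. Inference with Reused Particles

### 2.1. Sequential Model

A latent variable $X$ has prior $\mu_1$. At stage $t$ an action $a_t$ yields an observation $y_t$. Let $H_t$ be the history before stage $t$, and let $\mu_t$ be the law of $X$ given $H_t$. For conditionally independent observations,

$$\mu_t(dx)\propto\gamma_t(x)\,\mu_1(dx),\qquad \gamma_t(x)=\prod_{s<t}p_{a_s}(y_s\mid x).\tag{1}$$

Put $J_t=I(X;H_t)$ and $I=J_T$, assumed finite. Spaces are standard Borel and logarithms are natural.

Our upper bounds for bounded expectations use only that $\mu_t$ is the true posterior and that its unnormalized density $\gamma_t$ can be evaluated. They therefore allow nuisance variables to be integrated out. Where stated, we assume (1) together with

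$$\chi^2\big(p_a(\cdot\mid x)\,\|\,p_a(\cdot\mid x')\big)\le K\quad\text{for all }a,x,x'.\tag{K}$$

By convexity, (K) persists when the second argument is replaced by a mixture.

### 2.2. Sample-Based Estimates

A *draw* is an exact independent sample from a posterior. Write $\mu\varphi=\int\varphi\,d\mu$. The error of a random weighted particle set $\hat\mu$ is measured by

$$d(\hat\mu,\mu)^2=\sup_{0\le\varphi\le1}\mathbb E(\hat\mu\varphi-\mu\varphi)^2.$$

Here the history is held fixed and the expectation is over the draws. An outer expectation, as in $\mathbb E\,d^2$, averages over histories. If the actions and queries depend on the data but not on the particles, $\mathbb E\,d^2$ bounds the actual mean squared error. Theorem 7 treats feedback from the particles.

### 2.3. Estimation by Re-matching

Draw $x_s\sim\mu_s$ for $s\le t$. Forget which particle came from which stage, and weight each by the conditional probability that it came from stage $t$. Let $M$ be the $t\times t$ matrix with entries $\gamma_s(x_j)$, and let $M^{(j)}$ omit row $t$ and column $j$. Then

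$$\hat\mu_t=\sum_{j=1}^t w_j\delta_{x_j},\qquad w_j=\frac{\gamma_t(x_j)\operatorname{per}M^{(j)}}{\operatorname{per}M}.\tag{2}$$

Rescaling a row or column of $M$ leaves the weights unchanged, so normalizing constants are not needed. Our bounds concern the exact weights. They can be approximated to relative error $\eta$ in randomized time polynomial in the input size and $1/\eta$, without further draws (Jerrum et al., 2004). Proposition 6 gives a much cheaper alternative.

## 3. Properties of the Estimator

Identifying measures with their densities, define

$$Q_t=\sum_{s\le t}\mu_s,\qquad r_t=\frac{\mu_t}{Q_t},\qquad \ell_t=\int r_t\,d\mu_t,\qquad v_t=d(\hat\mu_t,\mu_t)^2 .$$

The number $\ell_t$ measures how new $\mu_t$ is. It equals $1/t$ if all the distributions coincide, and $1$ if $\mu_t$ is singular to its predecessors.

**Theorem 1.** *Let $\mu_1,\dots,\mu_n$ be any probability measures, with independent $x_t\sim\mu_t$. Define $\hat\mu_t$ by (2), using densities with respect to any common dominating measure.*

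*(a) $\hat\mu_t\varphi$ is unbiased for $\mu_t\varphi$ for every bounded $\varphi$.*

*(b) If $\mu_1=\dots=\mu_m$ for some $m\ge1$, then*

$$\sum_{t=m+1}^n v_t\le4\sum_{t=m+1}^n\ell_t .$$

*In particular, $\sum_{t\le n}v_t\le4\sum_{t\le n}\ell_t$ always.*

*(c) Suppose $\mu_t$ is atomless. Consider any estimator that knows $\mu_1,\dots,\mu_t$ completely, sees $\varphi$ only at $x_1,\dots,x_t$, and is unbiased for $\mu_t\varphi$ whenever $0\le\varphi\le1$. Its worst-case variance $v_t^*$ over such $\varphi$ is at least $\ell_t/4$.*

Parts (b) and (c) show that (2) is optimal among unbiased estimators within a factor 16, for each atomless sequence separately. For posterior sequences, the sum of the $\ell_t$ is controlled by information.

**Theorem 2.** *With one draw per stage, every model and policy satisfy*

$$\sum_{t=1}^T\mathbb E v_t\le4(I+\log T)+\tfrac14 .$$

*If the prior is atomless and (1) and (K) hold, any estimators as in Theorem 1(c) satisfy*

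$$\sum_{t=1}^T\mathbb E v_t^*\ge\frac14\max\Big\{\frac{I}{1+K},\ \log T\Big\}.$$

Without reuse, the same draws have total worst-case variance $T/4$ for an atomless prior.

These bounds transfer to the information reward. Let $I_a(\mu)$ be the MI between $X\sim\mu$ and $Y\sim p_a(\cdot\mid X)$. Let $p_\mu$ be the law of $Y$, and put $\chi^2(x)=\chi^2(p_a(\cdot\mid x)\|p_\mu)$.

**Proposition 3.** *Let $\hat\mu$ be a finitely supported random probability measure and $d=d(\hat\mu,\mu)$. For every $K>0$,*

$$\mathbb E|I_a(\hat\mu)-I_a(\mu)|\le d\log(1+K)+13Kd^2+5\tau,\qquad \tau=\int_{\chi^2>K}\chi^2\,d(\mu+\mathbb E\hat\mu).$$

*Under (K), $\tau=0$ and the error is at most $14Kd$.*

Under (K), one draw per stage therefore gives stage-averaged MI error $O\big(K\sqrt{(1+I+\log T)/T}\big)$.

## 4. Sequential Inference and Planning on a Budget

**Fixed budget.** Given $n=2m$ draws, take $m$ from the prior. Take one more from each $\nu_i=\mu_{s_i}$, where

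$$s_i=1+\lfloor iT/m\rfloor,\qquad i=0,\dots,m-1.$$

Let $\hat\nu_i$ be the estimate (2) built from the first $m+i+1$ draws. At stage $t$ report

$$\tilde\mu_t=\int_{t-1}^t\hat\nu_{\lfloor um/T\rfloor}\,du .\tag{3}$$

This is a finite mixture of estimates available by stage $t$. The scheme does not need to know $I$.

**Theorem 4.** *For every model, policy, horizon $T$ and even $n$,*

$$\frac1T\sum_{t=1}^T\mathbb E\,d(\tilde\mu_t,\mu_t)^2\le\frac{9(1+I)}n .$$

**Lower bounds.** A *particle procedure* knows the model and history and places at most $n$ points, wherever and whenever it likes. It sees each query $\varphi_t$, valued in $[0,1]$, only at points already placed. It may be biased.

A *restart procedure* is a particle procedure that holds a current set of points. Before each query it either keeps this set or replaces it entirely, paying for every point in the new set. It sees the query only on its current set. This includes reweighting with full refreshes, under any weight-based trigger and with any robust mean estimator.

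**Theorem 5.** *(a) Let $k\ge0$ and $n\ge k+1$ be integers, and let $T$ be a multiple of $k+1$. There is a model with $I=k\log2$ in which every particle procedure has stage-averaged mean squared error at least $(1+I)/(40n)$, for some queries determined by the history.*

*(b) For each $n\ge2$ there is a model with $T=\lceil n^{1/3}\rceil+1$ and $I=O(\log n)$ in which every restart procedure has stage-averaged mean squared error at least $cn^{-2/3}$, for some such queries. The constant $c>0$ is universal.*

On the model in (b), Theorem 4 gives $O(\log n/n)$. Retaining old particles can thus give a polynomial improvement over every rule for timing full refreshes.

**Avoiding permanents.** At the price of two logarithms, it suffices to re-match pairs. The construction combines multilevel Monte Carlo (Giles, 2008) with dyadic partial sums (Dwork, Naor, Pitassi & Rothblum, 2010).

**Proposition 6.** *Let $n=(L+1)2^L$. There is an estimator with signed weights, using $n$ draws and $O(n)$ operations and function evaluations per stage, whose stage-averaged $\mathbb E\,d^2$ is at most $2(L+1)^2(1+I)/n$. If $J_1,\dots,J_T$ are known in advance, twice this bound can be achieved at every stage.*

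**Closing the loop.** Once the particles choose the actions, later posteriors depend on earlier draws, and (2) need not be unbiased. We control this by a randomized median over independent copies. This device is due to Feldman and Steinke (2017), and Hassidim et al. (2020) applied it to the random seeds of an algorithm.

Call a functional $U$ with values in $[0,1]$ *regular* if $\mathbb E|U(\hat\mu)-U(\mu)|\le14\,d(\hat\mu,\mu)$ for all $\mu$ and all finitely supported random probability measures $\hat\mu$. Expectations of $[0,1]$-valued functions are regular. Under (K), so is $I_a/K$.

At stage $t$ the planner is offered $A$ actions with regular rewards $U_{t,a}$, which may depend arbitrarily on $H_t$. It outputs an action $a_t$ and a value $\theta_t$, and both enter the history.

**Theorem 7.** *Suppose a number $\bar I\le T-1$ is known such that $I\le\bar I$ under every policy. For $0<\epsilon<1/2$, there is a planner using*

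$$O\Big(\sqrt{T(1+\bar I)}\;\epsilon^{-2}\log^{3/2}(2A/\epsilon)\Big)$$

*draws in total such that*

$$\frac1T\sum_{t=1}^T\mathbb E\Big[\max_aU_{t,a}(\mu_t)-U_{t,a_t}(\mu_t)+|\theta_t-U_{t,a_t}(\mu_t)|\Big]\le\epsilon .$$

As in Zheng et al., the benchmark is the best one-step action at the current posterior. Square-root dependence on the number of queries is a known barrier in adaptive data analysis (Steinke & Ullman, 2015). We do not prove that the joint dependence on $T$, $\bar I$ and $\epsilon$ is optimal.

## 5. Applications

### 5.1. Gaussian Measurement Selection

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^D$ and $y_t=c_t^\top X+\mathcal N(0,\sigma^2)$, where the $c_t$ are chosen adaptively and $c_t^\top\Sigma c_t\le s\sigma^2$. By the arithmetic–geometric mean inequality,

$$I=\tfrac12\mathbb E\log\det\Big(\mathrm{Id}+\sigma^{-2}\sum_{t<T}\Sigma^{1/2}c_tc_t^\top\Sigma^{1/2}\Big)\le\frac D2\log\Big(1+\frac{sT}D\Big).$$

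For fixed $s$, one draw per stage gives total variance $O(D\log T)$.

### 5.2. Causal Networks

Let $X$ be a directed acyclic graph on $g$ genes, with conjugate parameters integrated out. Each pair of genes has three possible edge states, so $I\le\binom g2\log3$ under every intervention policy. Without particle feedback, $O(g^2/\epsilon^2)$ graph draws estimate the probability of any graph feature with stage-averaged squared error $\epsilon^2$. This holds however many interventions are made, and the feature may change at every stage.

Condition (K) generally fails in both examples, so their MI estimates carry the tail term of Proposition 3.

## 6. Conclusion

For bounded queries and stage-averaged error, the minimax number of draws needed to follow a posterior is linear in the information gathered. The same reuse inequality yields a planner whose total number of draws is sublinear in the horizon whenever the known information bound is, at fixed accuracy and number of actions.

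We have counted exact draws and have not bounded the work of producing each one. It remains open whether the optimal rate can be attained in near-linear time, and whether Theorem 7 is tight.

## Appendix: Proofs

### A. Proof of Theorem 1

Take densities with respect to $\lambda=\sum_{t\le n}\mu_t$, which has mass $n$. Then $\mu_t\le Q_t\le1$ and $Q_n=1$. Write

$$F_t(z_1,\dots,z_t)=\operatorname{per}[\mu_s(z_j)]_{s,j\le t},$$

and let $F_t^\nu$ be this permanent with $\nu$ in place of $\mu_t$ in the last row. A uniformly shuffled sample has density $F_t/t!$, so expectations of symmetric functions may be computed under that density.

All logarithms below are integrable. Indeed, $\lambda$ is finite, the densities are bounded, and each permanent lies between its diagonal product and a constant.

**Part (a).** Expanding along the last row gives $F_t^{\varphi\mu_t}=F_t\cdot\hat\mu_t\varphi$. For bounded symmetric $g$, symmetrization gives

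$$\mathbb E[g\,\varphi(x_t)]=\frac1{t!}\int gF_t^{\varphi\mu_t}=\mathbb E[g\,\hat\mu_t\varphi].$$

Thus $\hat\mu_t\varphi$ is the conditional expectation of $\varphi(x_t)$ given the unordered sample.

**Part (b).** We track the entropy of the unordered sample as particles are inserted, in the spirit of entropy proofs of permanent inequalities (Radhakrishnan, 1997). Put $h_t=\mathbb E\log F_t(x_1,\dots,x_t)$.

*Step 1: inserting a particle.* Let $t\ge2$, and let $\mathbb E_\nu$ denote expectation when $x_t$ is instead drawn from a bounded density $\nu$. We claim that

$$\mathbb E_\nu\log F_t^\nu\le h_{t-1}+\int\nu\log(Q_{t-1}+\nu).\tag{4}$$

Set $g=\nu/(Q_{t-1}+\nu)$, with $0/0=0$, and define

$$\Gamma=\sum_{j\le t}g(x_j),\qquad W=\frac{F_t^\nu(x_1,\dots,x_t)\,g(x_t)}{F_{t-1}(x_1,\dots,x_{t-1})\,\nu(x_t)\,\Gamma}.$$

First, $\mathbb E_\nu\Gamma=\int(Q_{t-1}+\nu)g=1$. Second, $W$ is symmetric in its first $t-1$ arguments, so their density may be replaced by $F_{t-1}/(t-1)!$. Since $F_t^\nu$ and $\Gamma$ are symmetric in all $t$ arguments,

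$$\mathbb E_\nu W\le\frac1{(t-1)!}\int_{\Gamma>0}F_t^\nu\,\frac{g(z_t)}\Gamma=\frac1{t!}\int_{\Gamma>0}F_t^\nu\le1 .$$

Almost surely $F_t^\nu=W\,\Gamma\,F_{t-1}\,(Q_{t-1}+\nu)(x_t)$. Take logarithms and apply Jensen's inequality to $W$ and $\Gamma$ to obtain (4).

*Step 2: splitting the last distribution.* Fix $0\le\varphi\le1$. Put $f=\varphi-\mu_t\varphi$ and $\Delta=\hat\mu_tf$. The functions $\nu_\pm=(1\pm f)\mu_t$ are probability densities, and $F_t^{\nu_\pm}=F_t(1\pm\Delta)$. Average (4) over these two densities.

By the conditional expectation formula in (a), the averaged left side equals

$$h_t+\frac12\,\mathbb E\sum_\pm(1\pm\Delta)\log(1\pm\Delta)\ \ge\ h_t+\frac12\mathbb E\Delta^2 .$$

On the right, $Q_{t-1}+\nu_\pm=Q_t(1\pm r_tf)$. Using $\log(1+u)\le u$, the averaged right side is at most

$$h_{t-1}+\int\mu_t\log Q_t+\int\mu_tr_tf^2 .$$

Since $|f|\le1$, taking the supremum over $\varphi$ gives

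$$h_t+\tfrac12v_t\le h_{t-1}+\int\mu_t\log Q_t+\ell_t.\tag{5}$$

*Step 3: a potential.* Let $\psi(u)=u\log u-u$ and $\Phi_t=h_t-\int\psi(Q_t)\,d\lambda$. Because $\log(Q_t/Q_{t-1})\ge r_t$ and $Q_{t-1}r_t=\mu_t(1-r_t)$,

$$\psi(Q_t)-\psi(Q_{t-1})=\mu_t\log Q_t+Q_{t-1}\log\frac{Q_t}{Q_{t-1}}-\mu_t\ \ge\ \mu_t\log Q_t-\mu_tr_t ,$$

with the usual conventions at zero. Integrating and substituting in (5),

$$\tfrac12v_t\le2\ell_t+\Phi_{t-1}-\Phi_t.\tag{6}$$

*Step 4: the endpoints.* Let $c_t=\log(t!\,e^t/t^t)$. This sequence increases, since $c_{t+1}-c_t=1-t\log(1+1/t)$.

When the first $m$ distributions coincide, $F_m=m!\prod_j\mu_1(x_j)$ and $Q_m=m\mu_1$. Substitution gives $\Phi_m=c_m$.

The function $F_n/n!$ is a probability density on a space of mass $n^n$, so its entropy is at most $n\log n$. Hence $h_n\ge\log n!-n\log n$. Also $\int\psi(Q_n)\,d\lambda=-n$. Therefore $\Phi_n\ge c_n\ge\Phi_m$.

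Summing (6) over $m<t\le n$ proves (b). For its last assertion, take $m=1$ and use $v_1\le1/4$ and $\ell_1=1$.

**Part (c).** We use a Cramér–Rao argument, and may assume $v_t^*<\infty$. Take a finite partition into cells $C$, ignoring those with $Q_t(C)=0$. Put

$$\rho_C=\mu_t(C)/Q_t(C),\qquad \ell'=\sum_C\mu_t(C)\rho_C.$$

For $|\theta|<1/2$, let $\varphi$ be constant on cells, with independent Bernoulli$(\frac12+\theta\rho_C)$ values $\varphi_C$. An unbiased estimator $\hat u$ has $\mathbb E_\theta\hat u=\frac12+\theta\ell'$.

The estimator sees only the cells containing a particle. The score of these observations at $\theta=0$ is

$$Z=\sum_{C\text{ occupied}}4\rho_C(\varphi_C-\tfrac12).$$

Cell $C$ is occupied with probability at most $Q_t(C)$, so $\mathbb E_0Z^2\le4\ell'$. Differentiating at zero gives $\ell'=\mathbb E_0[(\hat u-\frac12)Z]$. By Cauchy–Schwarz and the variance decomposition,

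$$\frac{\ell'}4\le\mathbb E_0(\hat u-\tfrac12)^2\le v_t^*+\frac14\sum_C\mu_t(C)^2 .$$

Refine along partitions that generate the Borel sets and have $\max_C\mu_t(C)\to0$, which is possible because $\mu_t$ is atomless. The last sum vanishes, and $\ell'\to\ell_t$ by martingale convergence. ∎

### B. Proof of Theorem 2

Take densities with respect to the prior, so that $J_t=\mathbb E\log\mu_t(X)$. The telescoping below is a familiar potential argument in online learning (see Xie et al., 2023), here evaluated at the true $X$.

**Lemma 8.** *Fix stages $1=t_1=\dots=t_m\le t_{m+1}\le\dots\le t_n\le T$. For the sequence $\mu_{t_1},\dots,\mu_{t_n}$,*

$$\sum_{j>m}\mathbb E\ell_j\le I+\log(n/m).$$

*Proof.* The function $r_j$ is determined by $H_{t_j}$, given which $X\sim\mu_{t_j}$. Thus $\mathbb E\ell_j=\mathbb Er_j(X)$. Since $r_j\le\log(Q_j/Q_{j-1})$ and $Q_m=m$,

$$\sum_{j>m}\mathbb E\ell_j\le\mathbb E\log\frac{Q_n(X)}m=J_{t_n}+\mathbb E\log\frac{Q_n(X)}{m\,\mu_{t_n}(X)} .$$

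Given $H_{t_n}$, the last ratio has mean at most $n/m$. Jensen's inequality finishes the proof. ∎

The upper bound follows from Lemma 8 and Theorem 1(b) with $m=1$, together with $v_1\le1/4$.

For the lower bound, Cauchy–Schwarz gives $\ell_t\ge1/t$, so $\sum_t\ell_t\ge\log T$. Next let $\Lambda_t=\mu_{t+1}(X)/\mu_t(X)$. By (1), this is the likelihood of $y_t$ given $X$ divided by its predictive density. Under (K), its mean given $(X,H_t,a_t)$ is at most $1+K$. Therefore

$$I\le\mathbb E\log Q_T(X)=\sum_{t<T}\mathbb E\log\big(1+r_t(X)\Lambda_t\big)\le(1+K)\sum_{t<T}\mathbb E\ell_t .$$

Every posterior is atomless, so Theorem 1(c) applies to each history. ∎

### C. Proof of Proposition 3

Assume $\tau<\infty$. Let $\kappa(x)=\mathrm{KL}(p_a(\cdot\mid x)\|p_\mu)$, which satisfies $0\le\kappa\le\log(1+\chi^2)$. Then

$$I_a(\hat\mu)-I_a(\mu)=(\hat\mu-\mu)\kappa-\mathrm{KL}(p_{\hat\mu}\|p_\mu).$$

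Splitting $\kappa$ according to whether $\chi^2\le K$ bounds the mean absolute value of the first term by $d\log(1+K)+\tau$.

For the second term, put $\Psi(x)=p_a(\cdot\mid x)/p_\mu-1\in L^2(p_\mu)$. Then $\|\Psi(x)\|^2=\chi^2(x)$ and

$$\mathrm{KL}(p_{\hat\mu}\|p_\mu)\le\chi^2(p_{\hat\mu}\|p_\mu)=\|(\hat\mu-\mu)\Psi\|^2 .$$

Split $\Psi=\Psi_1+\Psi_2$ in the same way. Jensen's inequality gives $\mathbb E\|(\hat\mu-\mu)\Psi_2\|^2\le2\tau$.

The $\pi/2$ theorem (Nesterov, 1998) states that, for a positive semidefinite matrix $B$ and vectors with $\|u_i\|\le1$,

$$\sum_{i,j}B_{ij}\langle u_i,u_j\rangle\le\frac\pi2\max_{s_i=\pm1}\sum_{i,j}B_{ij}s_is_j .$$

If $\Psi_1$ is constant on the cells $C_i$ of a finite partition, apply this with $B_{ij}=\mathbb E[(\hat\mu-\mu)(C_i)\,(\hat\mu-\mu)(C_j)]$. The maximum is at most $4d^2$, so $\mathbb E\|(\hat\mu-\mu)\Psi_1\|^2\le2\pi Kd^2$. Approximation in $L^2(\mu+\mathbb E\hat\mu)$ extends this to general $\Psi_1$.

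The KL term thus has mean at most $4\pi Kd^2+4\tau$, and $4\pi<13$. The last assertion follows from $d\le1$. ∎

### D. Proof of Theorem 4

For $u\in[0,T)$ put $i(u)=\lfloor um/T\rfloor$ and $t(u)=1+\lfloor u\rfloor$. With $s_m=T$, we have $s_{i(u)}\le t(u)\le s_{i(u)+1}$. Convexity and unbiasedness give, for each history,

$$\frac1T\sum_td(\tilde\mu_t,\mu_t)^2\le\frac1m\sum_{i<m}d(\hat\nu_i,\nu_i)^2+\frac1T\int_0^T\mathrm{TV}(\nu_{i(u)},\mu_{t(u)})^2\,du.\tag{7}$$

By Theorem 1(b) and Lemma 8, the first term has mean at most $4(I+\log2)/m$.

For $s\le t$, the chain rule gives $\mathbb E\,\mathrm{KL}(\mu_t\|\mu_s)=J_t-J_s$. By Pinsker's inequality, the second term has mean at most

$$\frac1{2m}\sum_{i<m}(J_{s_{i+1}}-J_{s_i})=\frac I{2m}.$$

The total is $(9I+8\log2)/n\le9(1+I)/n$. ∎

### E. Proof of Theorem 5

We use queries that are randomized independently across stages. Fixing their randomness afterwards gives queries determined by the history with at least the same average error.

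**A random query.** Partition a set of full measure for an atomless posterior $\mu$ into $L$ cells of equal mass. Draw $\theta$ uniformly from $[0,1]$. Give the cells independent Bernoulli$(\theta)$ values, and set $\varphi=0$ elsewhere.

Suppose a procedure inspects $N\le n$ cells, possibly adaptively. The posterior of $\theta$ is a beta distribution, with some mean $\bar\theta$ and variance $\bar\theta(1-\bar\theta)/(N+3)$. By Cauchy–Schwarz and concavity, any estimate of $\theta$ has mean squared error at least

$$\frac{\big(\mathbb E\sqrt{\bar\theta(1-\bar\theta)}\big)^2}{\mathbb EN+3}\ge\frac{\big(\mathbb E\sqrt{\theta(1-\theta)}\big)^2}{\mathbb EN+3}=\frac{(\pi/8)^2}{\mathbb EN+3}.$$

Also $\mathbb E(\mu\varphi-\theta)^2\le1/(4L)$, and $(\pi/8)^2>1/8$. For $L$ large in terms of $n$, every estimate of $\mu\varphi$ therefore has mean squared error at least

$$\frac1{8(\mathbb EN+3)}.\tag{8}$$

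**Part (a).** Let $X$ be uniform on $[0,1]$. Divide the stages into $k+1$ equal epochs. Reveal one binary digit of $X$ between consecutive epochs, and nothing else. Then $I=k\log2$. Use the random query on the current dyadic interval.

Let $N_j$ count the points in that interval at the end of epoch $j$. Each point survives a new digit with probability $1/2$, so $\sum_j\mathbb EN_j\le2n$. By (8) and convexity, the average error is at least

$$\frac{k+1}{8(2n+3(k+1))}\ge\frac{k+1}{40n}\ge\frac{1+I}{40n}.$$

**Part (b).** Put $k=\lceil n^{1/3}\rceil$ and $b=\lceil\log_2(4kn)\rceil$. Let $X=(C,V)$ be uniform on $\{1,\dots,k\}\times[0,1]$. For $t\le k$, the observation $y_t$ is a dyadic interval of length $2^{-b}$. It is the interval containing $V$ if $C=t$, and an independent uniformly chosen one otherwise.

By Bayes' rule, $y_t$ is uniform given the past and $C$ remains uniform. Within class $t$, the posterior becomes uniform on $E_t=\{t\}\times y_t$. Thus $\mu_{t+1}(E_t)=1/k$. The final posterior has density $2^b$ on its support, so $I=b\log2$.

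At stage $t+1$, use with equal probabilities either the random query or $\xi\mathbf 1_{E_t}$, where $\xi$ is a fresh fair bit. Call the stage *bad* in either of two cases:

- The procedure replaces its set with at most $2n/k$ points. By (8), its conditional mean squared error is at least $1/(16(2n/k+3))$.
- It keeps a set that misses $E_t$. It then cannot see $\xi$, so its conditional mean squared error is at least $1/(8k^2)$.

At most $k/2$ stages have a larger replacement. A kept set was placed before $y_t$ was revealed, so the expected number of stages at which a kept set meets $E_t$ is at most $kn2^{-b}\le1/4$. The expected number of bad stages is therefore at least $k/4\ge T/8$. Both error bounds are of order $n^{-2/3}$. ∎

### F. Proof of Proposition 6

For distributions $\nu,\nu'$, put $P=\nu\otimes\nu'$ and $P'=\nu'\otimes\nu$. Given $(x,x')\sim P$, define

$$Z=(\varphi(x')-\varphi(x))\,\frac{P-P'}{P+P'}(x,x').$$

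Normalizing constants cancel in the ratio. Exchanging the coordinates shows that $\mathbb EZ=\nu'\varphi-\nu\varphi$ and

$$\mathbb EZ^2\le\frac12\int\frac{(P-P')^2}{P+P'}\le\int(\sqrt P-\sqrt{P'})^2=2-2\Big(\int\sqrt{\nu\nu'}\Big)^2\le2\,\mathrm{KL}(\nu'\|\nu).$$

Let $m=2^L$ and take the distributions $\nu_i$ of Section 4. Estimate $\nu_0\varphi$ from $m$ draws. For $i\ge1$, let $b(i)$ be the largest power of two dividing $i$. Estimate $\nu_i\varphi$ by adding to the estimate of $\nu_{i-b(i)}\varphi$ the mean of $b(i)$ independent copies of $Z$ for the pair $(\nu_{i-b(i)},\nu_i)$. Each of the $L$ values of $b$ uses $m$ draws, for a total of $(L+1)m$.

The increment at $i$ has variance at most $2\,\mathrm{KL}(\nu_i\|\nu_{i-b(i)})/b(i)$ and enters $b(i)$ estimates. For each value of $b$, the intervals $[i-b,i]$ are disjoint, so the expected divergences sum to at most $I$. The expected worst-case variances of all $m$ estimates thus sum to at most $1/4+2LI$. Combining the estimates as in (3) and using (7) bounds the average error by $(1/4+2LI+I/2)/m$. This proves the first claim.

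If the $J_t$ are known, put $\delta=(1+I)/m$, and instead let $s_i$ be the first stage with $J_{s_i}\ge i\delta$, when there is one. At stage $t$ use the estimate with index $\lfloor J_t/\delta\rfloor$. It contains at most $L$ increments. If the increment at $i$ is among them, then $s_i\le t$ and $J_t<(i+b(i))\delta$. Hence $J_{s_i}-J_{s_{i-b(i)}}\le2b(i)\delta$, and its expected variance is at most $4\delta$. By Pinsker's inequality, the expected squared bias is at most $\delta/2$. The total is at most $1/(4m)+4L\delta+\delta/2\le4(L+1)\delta$. ∎

### G. Proof of Theorem 7

A randomized algorithm is $(\alpha,\delta)$-*private* if changing one input item changes the probability of any output event from $p$ to at most $e^\alpha p+\delta$. We use two known results, in the forms stated by Hassidim et al. (2020, Theorems 2.6 and 2.7).

- **Composition** (Dwork, Rothblum & Vadhan, 2010). For $0<\eta,\delta\le1$, a sequence of $S$ adaptively chosen $(\eta,0)$-private steps is $(\eta\sqrt{2S\log(1/\delta)}+2S\eta^2,\delta)$-private.
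- **Generalization** (Bassily et al., 2016). Let $\alpha<1/3$, $\delta<\alpha/4$ and $R\ge\alpha^{-2}\log(2\alpha/\delta)$. Suppose an $(\alpha,\delta)$-private algorithm receives $R$ i.i.d. items and outputs a predicate. Its empirical and population frequencies differ by less than $10\alpha$, except with probability at most $\delta/\alpha$.

We obtain error $O(\epsilon)$. Rescaling $\epsilon$ then gives the theorem.

**The planner.** Split the horizon into at most $2+\bar I$ blocks of length at most $S=\lceil T/(1+\bar I)\rceil\le2T/(1+\bar I)$. In each block run $R$ copies of (3), with $n=2\lceil\epsilon^{-2}\rceil$ and the block's first posterior as the prior. Each copy is driven by its own independent seed of $n$ uniform variables. A draw is a measurable function of the required posterior and one of these variables.

At stage $t$, let $\hat U_{r,a}$ be $U_{t,a}$ evaluated on copy $r$ and rounded down to the grid $\Theta=\epsilon\mathbb Z\cap[0,1]$. Define

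$$q(a,\theta)=\min\Big\{\#\{r:\hat U_{r,a}\ge\theta\},\ \min_{a'}\#\{r:\hat U_{r,a'}\le\theta\}\Big\}.$$

Choose $(a_t,\theta_t)$, with $\theta_t\in\Theta$, with probability proportional to $e^{\eta q/2}$ (McSherry & Talwar, 2007). Set

$$\delta=\frac{\epsilon}{1000A},\qquad\eta=\frac1{200\sqrt{S\log(1/\delta)}} .$$

Take $R$ to be the least odd integer that satisfies the generalization condition with $\alpha=1/100$ and has $A|\Theta|e^{-\eta R/16}\le\epsilon$. Then $R=O(\sqrt S\log^{3/2}(2A/\epsilon))$, and the number of draws, at most $(2+\bar I)Rn$, is as claimed.

**Error of a fresh copy.** The planner depends on $X$ only through the observations. Its outputs therefore contribute no factor involving $x$ to the likelihood, and the posterior formula remains valid.

Let $e_t=d(\tilde\mu_t,\mu_t)$, computed with the realized history fixed and a fresh seed. Theorem 1(b) and (7) hold for every fixed history. The rest of the proof of Theorem 4 uses only that $\mu_t$ is the law of $X$ given $H_t$. That theorem therefore bounds $e_t$ under the present policy as well. Apply it conditionally on the start of each block. The information gains of the blocks sum to at most $\bar I$ in expectation, so

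$$\frac1T\sum_t\mathbb Ee_t^2\le\frac{9S(2+2\bar I)}{nT}\le18\epsilon^2.\tag{9}$$

Put $\rho_t=56e_t+\epsilon$. Call a seed *inaccurate* for $(t,a)$ if its rounded estimate differs from $U_{t,a}(\mu_t)$ by more than $\rho_t$. This predicate is determined by the history. By regularity and Markov's inequality, its population frequency is at most $1/4$.

**Error of the actual copies.** For a fixed history, changing one seed changes $q$ by at most one. Each selection is thus $(\eta,0)$-private in the seeds. The measurements and subsequent rewards depend on the seeds only through these selections. By composition, the history of a block is $(1/100,\delta)$-private in that block's seeds.

Fix $t$. By generalization and a union bound, fewer than $0.35R$ seeds are inaccurate for each action, except with probability at most $100A\delta=\epsilon/10$.

The action with the largest median estimate, paired with that median, has score at least $R/2$. The selected pair therefore has score at least $3R/8$, except with probability at most $A|\Theta|e^{-\eta R/16}\le\epsilon$.

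When neither exception occurs, each set counted in $q(a_t,\theta_t)$ contains a seed that is accurate for the corresponding action. Consequently

$$U_{t,a_t}(\mu_t)\ge\theta_t-\rho_t,\qquad U_{t,a}(\mu_t)\le\theta_t+\rho_t\quad\text{for all }a .$$

The regret and estimation error at stage $t$ then sum to at most $3\rho_t$. They always sum to at most $2$, so their expected sum is at most $3\mathbb E\rho_t+2.2\epsilon$. Averaging over $t$ and applying Cauchy–Schwarz to (9) gives $O(\epsilon)$. ∎
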